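# Seeding with Confidential Offers and Private Contact Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact-tracing records can help a health program decide who should be offered a scarce preventive treatment. Existing private seeding algorithms protect one person's presence in one record. If the list of seeds is published, protecting that person's entire history rules out any constant approximation. We ask what is possible when each offer is made confidentially, and determine the answer up to constant factors. With privacy budget $\epsilon\le1$ and $\ell\ge k$ offers in expectation, the attainable fraction of the value of the best $k$ seeds is $\Theta(\min\{1,\sqrt{\epsilon\ell/k}\})$, provided $k$ is at least of order $\epsilon^{-3/2}\log\log m$, where $m$ is the number of records. The ratio depends on neither the population size nor the length of the histories. Our algorithm satisfies pure joint differential privacy and runs in expected polynomial time. The matching impossibility result holds on undirected independent cascade networks.

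## 1. Introduction

A health department that can offer pre-exposure prophylaxis (PrEP) to only a few people would like to choose those whose protection benefits the most others. Contact-tracing records help to find them, but the resulting choices may expose the people in the records. Liu, Rahimian and Yu (2023), henceforth LRY, model the records as *influence samples* and design seeding algorithms that hide whether one person appears in one sample. For someone who appears in fifty samples, the privacy parameter is multiplied by fifty. Frequent participants are exactly the people the program is looking for.

LRY raise the possibility of protecting a whole history in their Appendix B.3, and suggest dividing the privacy budget by the number of samples. Their error bound then exceeds the size of the population. Some such failure is unavoidable when the seed list is disclosed, because a good list identifies people with extensive histories.

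A medical offer, however, need only be disclosed to its recipient. This leads to our question: *how much spread can be achieved if each person's entire history must be protected against everyone else, even if they all pool their offers?*

Section 2 defines the model and gives the hardness results. Section 3 presents two mechanisms, and Section 4 discusses their implications and limits. All proofs are in the appendix.

### 1.1. Summary of the main results

**Confidential offers make individual-level privacy feasible.** We use joint differential privacy: the offers made to people other than $v$ must be differentially private in the whole history of $v$. With a published list, the best approximation ratio tends to zero as the population grows (Proposition 2.2). With confidential offers, we obtain a constant ratio at any constant $\epsilon$. This guarantee holds for every sample matrix and has no additive error.

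**A square-root law.** With $k$ offers in expectation, our polynomial-time algorithm attains an $\Omega(\sqrt\epsilon)$ fraction of the non-private optimum. With $\ell\ge k$ offers, the fraction is $\Omega(\min\{1,\sqrt{\epsilon\ell/k}\})$ (Theorem 3.4). No mechanism improves this by more than a constant factor, even with unlimited computation and approximate privacy (Theorem 2.3).

**Recovering the non-private optimum.** For any fixed $\alpha$, $O(k/\epsilon)$ offers attain a $1-\alpha$ fraction of the optimum for $k$ seeds, and this order is necessary. The guarantees transfer to the underlying $n$-node network with additive error $\alpha n$ from $4\ell\ln n/\alpha^2$ samples (Theorem 3.5).

### 1.2. Comparisons with related work

**Private seeding and coverage.** Arrange the data with one row per person and one column per sample, so that seeding is maximum coverage. LRY protect an entry of this matrix, as do Dhulipala and Li (2024). Private submodular maximization, specialized to coverage, protects a column (Gupta et al. 2010, Mitrovic et al. 2017, Ghazi et al. 2024, Zadicario and Milo 2026). In both cases a protected change moves the coverage of any set by at most one. We protect a row, which can account for the entire optimum. We know of no earlier constant approximation in this setting.

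**Jointly private allocation.** Joint differential privacy is due to Kearns et al. (2014). We use the *billboard* method of Hsu et al. (2014), in which each person's outcome is computed from a differentially private transcript and that person's own data. The general solver of Hsu et al. (2016) has an error bound proportional to the number of coupling constraints. Coverage has one constraint per sample, so this bound exceeds the largest possible objective. The packing algorithms of Huang and Zhu (2018) need supplies that grow with the number of resources, and the edge-private matchings of Dinitz et al. (2025) use logarithmic capacities. Here each sample is useful only the first time it is covered, and the ratio loses no logarithm.

**Techniques.** We use the exponential mechanism of McSherry and Talwar (2007). Multiplicative growth of fractional weights is familiar from Luby and Nisan (1993). Thresholding of marginal gains appears in Kumar et al. (2013) and Badanidiyuru et al. (2014). Our choice of scale adapts the inverse-sensitivity approach of Asi and Duchi (2020) and Fang et al. (2022). The main new ingredient is a private test of marginal value whose cost is independent of the length of a history, and whose expected score is the gradient of a concave potential.

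## 2. Problem Setup and Preliminary Results

### 2.1. Influence samples and contact histories

In the independent cascade model (Kempe et al. 2003), each edge of an undirected network $G$ on a set $V$ of $n\ge2$ nodes is open independently, with its own probability. The influence $I_G(S)$ is the expected number of nodes connected to $S$ by open paths. We write $\mathrm{OPT}=\max_{|S|\le k}I_G(S)$.

An influence sample is the indicator vector of the open component of a uniformly random target node. The input $\mathbf x\in\{0,1\}^{n\times m}$ consists of $m$ independent samples. The *history* of $v$ is its row $A_v=\{t\in[m]:x_v^t=1\}$. Put
$$f(S)=\Bigl|\bigcup_{v\in S}A_v\Bigr|,\qquad f^*=\max_{|S|\le k}f(S),\qquad f(v\mid S)=f(S\cup\{v\})-f(S),$$
and let $O^*$ attain $f^*$. For fixed $S$, the quantity $I_{\mathbf x}(S)=nf(S)/m$ has mean $I_G(S)$ (Borgs et al. 2014).

### 2.2. Joint privacy for contact histories

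A mechanism $\mathcal M$, run by a trusted curator, maps $\mathbf x$ to a random set $S\subseteq V$ of recipients. It has *budget* $\ell$ if $\mathbb E|\mathcal M(\mathbf x)|\le\ell$ for every $\mathbf x$.

**Definition 2.1.** A mechanism is *jointly $(\epsilon,\delta)$-private* if, for every $v$, all matrices $\mathbf x,\mathbf x'$ that differ only in row $v$, and every family $\mathcal F$ of sets,
$$\Pr[\mathcal M(\mathbf x)\setminus\{v\}\in\mathcal F]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\setminus\{v\}\in\mathcal F]+\delta .$$
We omit $\delta$ when it is zero. The mechanism is *publicly private* if the same inequality holds without removing $v$.

Public privacy is the individual-level notion suggested by LRY. A variant of their star construction shows that it is too strong.

**Proposition 2.2 (Hardness with a published list).** *Fix $k\le\ell$ and $\epsilon>0$, and let $n\ge2k$. For every publicly $\epsilon$-private mechanism with budget $\ell$, there is an undirected network on which $\mathbb E I_G(S)\le O(n^{-1/2}+m/n)\,\mathrm{OPT}$. The implied constant depends only on $k,\ell,\epsilon$.*

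Confidential offers face a different and milder obstruction.

**Theorem 2.3 (Hardness with confidential offers).** *Let $0<\epsilon\le1$, $\delta\le\epsilon^{3/2}$, $k\le\ell\le k/\epsilon$, $n\ge6k\epsilon^{-5/2}$ and $m\le\epsilon^{3/2}n$. For every jointly $(\epsilon,\delta)$-private mechanism with budget $\ell$, there is an undirected network with $\mathrm{OPT}\ge\epsilon n/2$ on which*
$$\mathbb E I_G(S)\le10\sqrt{\epsilon\ell/k}\;\mathrm{OPT}.$$

A hub's offer cannot reveal whether about $1/\epsilon$ other people share its history. Suppose that a fraction $\gamma$ of $k$ hubs have such duplicates, and that hubs receive offers with probability $a$. The duplicates then consume about $\gamma ka/\epsilon$ offers, so $a$ is at most of order $\epsilon\ell/(\gamma k)$. The mechanism collects about a $\gamma+a$ fraction of the optimum, and balancing the two terms gives the square root.

## 3. Jointly Private Seeding Algorithms

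Section 3.1 gives a simple mechanism with explicit constants. Sections 3.2 and 3.3 develop the polynomial-time algorithm with the optimal dependence on $\epsilon$.

### 3.1. Joint privacy by sampling an admissible set

Fix a public number $B>0$. Call $T\subseteq V$ *admissible* if $|T|\le k$ and its members can be ordered so that each has marginal gain at least $B/k$ over its predecessors.

**Proposition 3.1.** *Let $\epsilon>0$. Choose an admissible set $S$ with probability proportional to $(e^{\epsilon/2}-1)^{|S|}$. This mechanism is jointly $\epsilon$-private, never makes more than $k$ offers, and satisfies*
$$\mathbb Ef(S)\ge(1-e^{-\epsilon/2})\min\{B,\,f^*-B\}.$$

For example, the ratio exceeds $0.38$ when $\epsilon=3$ and the public guess $B$ is half the optimum. However, the mechanism needs this guess, we have no efficient sampler for it, and its guarantee is only linear in small $\epsilon$.

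### 3.2. Joint privacy by doubling and screening

We maintain a weight $w_v\ge0$ for each person. The *load* of sample $t$ is $w(t)=\sum_{v:\,t\in A_v}w_v$. Given a threshold $\theta>0$, we would like to raise the weight of anyone who belongs to at least $\theta$ lightly loaded samples. The following probe tests everyone at once.

> **Algorithm 1: Probe$(w,\theta)$**
> 1. Place an independent Poisson$(1/\theta)$ number of tokens on each sample. Let $H$ be the set of tokens.
> 2. For $y\in[-1,1]^H$, define $\phi_v(y)=\max\bigl(\{0\}\cup\{y_\tau:\tau\text{ lies on a sample in }A_v\}\bigr)$.
> 3. Draw $y$ with density proportional to $\exp\bigl(-\sum_vw_v\phi_v(y)\bigr)$.
> 4. Return $(H,y)$. The *score* of $v$ is $\phi_v(y)$.

Scores lie in $[0,1]$, so the privacy cost of a probe is controlled by the weights, however long the histories are.

We start with tiny weights and double them. Early rounds cost very little privacy, so we can repeat the probe many times in those rounds. Both the privacy costs and the error probabilities then form convergent series. This is why no factor $\log n$ appears.

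For an accuracy parameter $0<\beta\le1/20$ and for $0<\epsilon\le1$, set
$$r_s=\bigl\lceil1152\,(s+2\ln(1/\beta))\bigr\rceil,\qquad q=\frac{\epsilon}{10\sum_{s\ge1}2^{-s}r_s},\qquad q_s=2^{-s}q,\qquad \bar s=\lceil\log_2n\rceil .$$
Then $q=\Theta(\epsilon/\ln(1/\beta))$ and $q\le\epsilon/(23040(1+\ln(1/\beta)))$. In particular,
$$q\le\epsilon/5,\qquad q\le1/2304,\qquad e^{-1/q}\le\beta. \tag{1}$$

> **Algorithm 2: Screen$(\theta)$**
> 1. Set $U_{\bar s}=V$ and $w^{\bar s+1}=0$.
> 2. For $s=\bar s,\bar s-1,\dots,0$:
>    - Obtain $w^s$ from $w^{s+1}$ by setting the weight of every $v\in U_s$ to $q_s$.
>    - If $s\ge1$, run Probe$(w^s,\theta)$ independently $r_s$ times. Let $U_{s-1}$ consist of the members of $U_s$ whose average score is at least $1/16$.
> 3. Return $w=w^0$.

Let $Y$ be the set of samples that have final load greater than one or lie in the history of a member of $U_0$. These are the samples that rounding $w$ will have a good chance of covering.

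**Proposition 3.2 (Screening).** *Fix $\mathbf x$ and $\theta>0$.*

*(a) With probability at least $1-\beta$, simultaneously for all $R\subseteq[m]$,*
$$\|w\|_1\le2+192\Bigl(\frac{|R|}{\theta}+\sum_vw_v\min\Bigl\{1,\frac{|A_v\setminus R|}{\theta}\Bigr\}\Bigr). \tag{2}$$

*(b) For each fixed $O\subseteq V$, with probability at least $1-\beta$,*
$$|Y|\ge(1-\beta)f(O)-\theta|O|. \tag{3}$$

Part (a) says that the procedure spends little weight unless it covers many samples. Part (b) says that it retains the value of any good seed set, up to about $\theta$ per seed.

### 3.3. Choosing the scale and making the offers

The natural threshold is of order $f^*/k$. We cannot estimate $f^*$ privately, since it may be due to one person. We instead find a level $B$ that is comparable to $f^*$ unless a few exceptional people dominate the optimum. Define the linear program
$$\Delta(B)=\min\Bigl\{\sum_vz_v\;:\;\pi\in[0,1]^m,\ z\in[0,1]^V,\ \sum_t(1-\pi_t)\le B,\ \ \sum_{t\in A_v}(\pi_t-z_v)_+\le\frac Bk\ \ \forall v\Bigr\}.$$
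Let $J=\lceil\log_2m\rceil$ and $d=(10/\epsilon)\ln((J+1)/\beta)$. Choose $B\in\{1,2,4,\dots,2^J\}$ with probability proportional to
$$\exp\Bigl(-\frac{\epsilon}{10}\max\{0,\ \Delta(B)-d,\ d-\Delta(B/2)\}\Bigr), \tag{4}$$
omitting the last term of the maximum when $B=1$.

**Proposition 3.3 (Scale selection).** *The choice of $B$ is $(\epsilon/5)$-differentially private under a change of one row. If $f^*\ge1$, then with probability at least $1-\beta$ we have $B\le2f^*$, and there are $R\subseteq[m]$ and $D\subseteq V$ with*
$$|R|\le3B,\qquad|D|\le6d,\qquad|A_v\setminus R|\le3B/k\quad\text{for all }v\notin D. \tag{5}$$

We screen twice. The first run handles the case in which $B$ is comparable to $f^*$. The second handles the case in which $D$ dominates.

> **Algorithm 3: Confidential seeding with budget $\ell$ and parameters $\beta,K$**
> 1. Draw $B$ from (4). Set $\theta_1=\beta B/k$ and $\theta_2=1152B/d$.
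> 2. For $i=1,2$, using fresh randomness:
>    - Compute $w=\text{Screen}(\theta_i)$ and $W=\|w\|_1$.
>    - Draw $\xi$ with density $e^{-|\xi|}/2$. Set $\widehat W=K+\max\{0,W+\xi\}$ and $\mu=\ell/(8\widehat W)$.
>    - Put each $v$ in $S_i$ independently with probability $\min\{1,\mu w_v\}$.
> 3. Make a confidential offer to each member of $S=S_1\cup S_2$.

**Theorem 3.4.** *There are universal constants $c,C>0$ with the following property. Let $0<\epsilon\le1$ and $\ell\ge k$. In each case below, an implementation of Algorithm 3 is jointly $\epsilon$-private, has budget $\ell$, and satisfies the stated bound for every matrix $\mathbf x$.*

*(a) If $k\ge C\epsilon^{-3/2}\ln\ln(16m)$, then*
$$\mathbb Ef(S)\ge c\min\bigl\{1,\sqrt{\epsilon\ell/k}\bigr\}\,f^*.$$

*(b) If $0<\alpha\le1/2$, $k\ge C\epsilon^{-1}\ln(\ln(16m)/\alpha)$ and $\ell\ge Ck\ln(1/\alpha)/(\alpha^2\epsilon)$, then*
$$\mathbb Ef(S)\ge(1-\alpha)f^*.$$

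*In both cases $\Pr[|S|>\ell]\le4e^{-c\sqrt\epsilon\,k}$. The expected number of arithmetic operations is polynomial in $n$, $m$, $1/\epsilon$ and, in case (b), $1/\alpha$.*

To see the square root, take $\ell=k$, $\theta$ of order $f^*/k$, and $K$ of order $\sqrt\epsilon\,k$. If $W>K$, then (2) forces the weights to cover on the order of $K\theta\asymp\sqrt\epsilon f^*$ samples. If $W\le K$, we can afford to multiply the weights by about $k/K$. Each survivor of the screening then receives an offer with probability of order $qk/K\asymp\sqrt\epsilon$.

**Theorem 3.5.** *Suppose a mechanism has budget $\ell\ge1$ and satisfies $\mathbb Ef(S)\ge\rho f^*$ for every matrix. Then on every network*
$$\mathbb EI_G(S)\ge\rho\,\mathrm{OPT}-2n\sqrt{\ell\ln n/m}.$$
*Consequently, let $0<\epsilon\le1$ and $k\le\ell\le k/\epsilon$, let $k$ be as in Theorem 3.4(a), and let $C'\epsilon^{-3}k\ln n\le m\le\epsilon^{3/2}n$ for a sufficiently large universal $C'$. Over undirected networks with $\mathrm{OPT}\ge\epsilon n/2$, the best worst-case ratio of a jointly $\epsilon$-private mechanism with budget $\ell$ is $\Theta(\sqrt{\epsilon\ell/k})$.*

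## 4. Discussion, managerial insights and future directions

**What confidentiality buys.** Whether offers are published determines whether whole histories can be protected at a constant cost in spread. Once offers are confidential, treatment capacity and privacy budget are substitutes. The worst-case ratio depends on their product $\epsilon\ell$, so halving $\epsilon$ can be offset, up to constants, by doubling the number of offers.

**Scope of the guarantee.** The curator must be trusted, and anyone who sees a person's own offer may learn about that person. As in LRY, the guarantee concerns the data a person contributes. It is not node privacy for the network, and it does not prevent inferences from other people's correlated records (Rezaei et al. 2021).

**Conclusions and future directions.** Our results settle the order of the trade-off. The constant $c$ in our proof is very small, so Algorithm 3 would need substantial tuning before practical use, and we have not tested it empirically. It remains open whether a large constant $\epsilon$ permits a ratio close to $1-1/e$ with only $k$ offers.

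## Appendix A. Proofs and Supplementary Results

### A.1. Proof of Proposition 2.2

This proof and the next use a random network with parameters $j,N,p,\gamma$. It has $k$ disjoint blocks, and any remaining nodes are isolated. Block $i$ consists of a core $P_i$ of $j$ nodes and $N$ leaves.

A hub $h_i$ is chosen uniformly from $P_i$ and joined to each leaf by an edge of probability $p$. With probability $\gamma$ the block is *redundant*, meaning that $P_i$ is a clique with edges of probability one. Otherwise the nodes of $P_i\setminus\{h_i\}$ are isolated. All these choices are independent. Seeding the hubs shows that $\mathrm{OPT}\ge kpN$.

An unseeded leaf is reached with probability at most $p$. If its block is not redundant and its hub is unseeded, it also needs an open edge at a seeded leaf of the same block. Hence
$$I_G(S)\le|S|+kj+pN\bigl(\#\{i:\text{block $i$ is redundant or }h_i\in S\}+p|S|\bigr). \tag{6}$$
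If no block is redundant, $kj$ can be replaced by $k$.

Now take $\gamma=0$, $j=N=\lfloor n/(2k)\rfloor$ and $p=N^{-1/2}$. Couple the samples under $h_i=u$ and $h_i=u'$ by using the same other blocks, targets and states of the leaf edges. Unless $u$ or $u'$ is a target, the two matrices differ only in rows $u$ and $u'$. Public privacy gives
$$\Pr[u\in S\mid h_i=u]\le e^{2\epsilon}\Pr[u\in S\mid h_i=u']+2m/n.$$
Averaging over $u,u'\in P_i$ yields $\Pr[h_i\in S]\le e^{2\epsilon}\,\mathbb E|S\cap P_i|/N+2m/n$. By (6),
$$\frac{\mathbb EI_G(S)}{kpN}\le\frac{2\ell+k}{k\sqrt N}+\frac{e^{2\epsilon}\ell}{kN}+\frac{2m}{n}.$$
Some realization of $G$ satisfies the same bound. ∎

### A.2. Proof of Theorem 2.3

Use the network of Section A.1 with
$$\gamma=\sqrt{\epsilon\ell/k}\in[\sqrt\epsilon,1],\qquad j=\lceil1/\epsilon\rceil,\qquad N=\lfloor n/k\rfloor-j,\qquad p=\epsilon.$$
Then $N\ge n/k-3/\epsilon\ge n/(2k)\ge3\epsilon^{-5/2}$, so $\mathrm{OPT}\ge kpN\ge\epsilon n/2$.

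Let $a_i$ and $a_i'$ be the probabilities that $h_i\in S$ when block $i$ is set to be non-redundant and redundant, respectively. In a redundant block, the law of the samples does not depend on which core node is the hub. Thus $S$ is conditionally independent of $h_i$, and $\mathbb E|S\cap P_i|\ge\gamma ja_i'$. Summing over the blocks,
$$\frac1k\sum_ia_i'\le\frac{\ell}{\gamma jk}\le\gamma .$$

Couple the two versions of block $i$ by using the same hubs, other blocks, targets and leaf edges. Except with probability $m(j-1)/n\le\sqrt\epsilon$, no target lies in $P_i\setminus\{h_i\}$. The two matrices then differ only in the rows of these $j-1\le1/\epsilon$ nodes.

Change these rows one at a time. None belongs to $h_i$, so joint privacy applies to the event $h_i\in S$ at every step. Therefore
$$a_i\le e\,(a_i'+\delta/\epsilon)+\sqrt\epsilon\le ea_i'+(e+1)\gamma .$$
Substituting in (6),
$$\frac{\mathbb EI_G(S)}{kpN}\le\frac{3}{\epsilon^2N}+\gamma+\frac1k\sum_ia_i+\frac{\epsilon\ell}{k}\le\gamma+\gamma+(2e+1)\gamma+\gamma^2\le10\gamma .$$
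Some realization of $G$ satisfies this bound. ∎

### A.3. Proof of Proposition 3.1

Put $\zeta=e^{\epsilon/2}-1$. By submodularity, subsets of admissible sets are admissible.

**Privacy.** For $T\not\ni v$, the unnormalized probability that $S\setminus\{v\}=T$ is
$$\zeta^{|T|}\bigl(\mathbf 1\{T\text{ admissible}\}+\zeta\,\mathbf 1\{T\cup\{v\}\text{ admissible}\}\bigr).$$
This is between $1$ and $1+\zeta$ times $\zeta^{|T|}\mathbf 1\{T\text{ admissible}\}$, which does not depend on $A_v$. Summing over $T$ gives the same comparison for the normalizer. The privacy ratio is therefore at most $(1+\zeta)^2=e^\epsilon$.

**Utility guarantee.** Counting the samples covered exactly once gives $f(S)\ge\sum_{o\in S\cap O^*}f(o\mid S\setminus\{o\})$. If $T$ is admissible, $|T|<k$ and $f(o\mid T)\ge B/k$, then $\Pr[S=T\cup\{o\}]=\zeta\Pr[S=T]$. Hence
$$\begin{aligned}\mathbb Ef(S)&\ge\zeta\sum_{|T|<k}\Pr[S=T]\sum_{o\in O^*}f(o\mid T)\,\mathbf 1\{f(o\mid T)\ge B/k\}\\&\ge\zeta\,\mathbb E\bigl[(f^*-f(S)-B)\,\mathbf 1\{|S|<k\}\bigr].\end{aligned}$$
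Add $\zeta\,\mathbb Ef(S)$ to both sides, and use $f(S)\ge B$ when $|S|=k$. This gives $(1+\zeta)\mathbb Ef(S)\ge\zeta\min\{B,f^*-B\}$. ∎

### A.4. Proof of Proposition 3.2

Let $g_v(w)$ be the expected score of $v$ in Probe$(w,\theta)$. Define
$$Z_H(w)=2^{-|H|}\int_{[-1,1]^H}e^{-\sum_vw_v\phi_v(y)}\,dy,\qquad\Psi(w)=\mathbb E_H[-\ln Z_H(w)],$$
with $Z_\emptyset=1$. Note that $\Psi(0)=0$. Lemma A.1 below gives the properties of $\Psi$ and $g$ that we use.

Condition on everything preceding the probes of round $s\ge1$. The cutoff $1/16$ is at distance $1/48$ from both $1/24$ and $1/12$. By Hoeffding's inequality, for each $v\in U_s$, each of the following errors has probability at most $e^{-r_s/1152}\le\beta^2e^{-s}$:

- $v$ is *wrongly kept*: $g_v(w^s)<1/24$ and $v\in U_{s-1}$.
- $v$ is *wrongly dropped*: $g_v(w^s)\ge1/12$ and $v\notin U_{s-1}$.

**Part (a).** By Markov's inequality, except with probability $\sum_{s\ge1}4\beta^2e^{-s}\le\beta$, at most $|U_s|/4$ nodes are wrongly kept in every round $s$. On this event,
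$$|U_{s-1}|\le\frac{|U_s|}4+24\sum_{v\in U_s}g_v(w^s).$$
Since $w^s-w^{s+1}\ge(q_s/2)\mathbf 1_{U_s}$, Lemma A.1(i) gives
$$\frac{q_s}2\sum_{v\in U_s}g_v(w^s)\le\Psi(w^s)-\Psi(w^{s+1}).$$
Put $M_s=q_s|U_s|$ and multiply the first inequality by $q_{s-1}=2q_s$. Then
$$M_{s-1}\le M_s/2+96\bigl(\Psi(w^s)-\Psi(w^{s+1})\bigr).$$
Sum over $1\le s\le\bar s$. Using $M_{\bar s}\le1$ and $\Psi(w^1)\le\Psi(w^0)$, we obtain
$$\|w\|_1\le\sum_{s=0}^{\bar s}M_s\le2+192\,\Psi(w).$$
Lemma A.1(ii) now gives (2).

**Part (b).** Partition $\bigcup_{v\in O}A_v$ into sets $Q_v\subseteq A_v$, for $v\in O$. A given node is wrongly dropped in some round with probability at most $\beta^2$. By Markov's inequality, with probability at least $1-\beta$, the sets $Q_v$ of the wrongly dropped nodes have total size at most $\beta f(O)$.

Consider any other $v\in O$. If $v\in U_0$, then $A_v\subseteq Y$. Otherwise $v$ left in a round with $g_v(w^s)<1/12$. By Lemma A.1(iii), fewer than $\theta$ samples of $A_v$ had load at most one in that round. Loads never decrease, so $|A_v\setminus Y|<\theta$. Summing over $O$ proves (3). ∎

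**Lemma A.1.** *For nonnegative weight vectors, the following hold.*

*(i) If $w'\le w$ coordinatewise, then $\Psi(w)-\Psi(w')\ge\sum_v(w_v-w_v')\,g_v(w)\ge0$.*

*(ii) For every $R\subseteq[m]$, $\ \Psi(w)\le|R|/\theta+\sum_vw_v\min\{1,|A_v\setminus R|/\theta\}$.*

*(iii) If at least $\theta$ samples $t\in A_v$ have $w(t)\le1$, then $g_v(w)\ge1/12$.*

**Proof of Lemma A.1.** (i) For fixed $H$, Hölder's inequality shows that $-\ln Z_H$ is concave in $w$. Its derivative in $w_v$ is the expected score of $v$ given $H$. Apply the tangent inequality at $w$ and average over $H$.

(ii) Let $H_R$ be the set of tokens on samples in $R$. Restrict the integral to the region where $y_\tau\le0$ for all $\tau\in H_R$, which has relative volume $2^{-|H_R|}$. On this region $\phi_v=0$ unless $A_v\setminus R$ carries a token. Thus
$$-\ln Z_H(w)\le|H_R|\ln2+\sum_vw_v\mathbf 1\{A_v\setminus R\text{ carries a token}\}.$$
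Taking expectations gives the claim.

(iii) With probability at least $1-1/e$, one of these samples $t$ carries a token $\tau$. Fix such an $H$ and condition on all coordinates except $y_\tau$. As a function of $y_\tau$, the sum $\sum_uw_u\phi_u(y)$ is nondecreasing, constant on $[-1,0]$, and Lipschitz with constant $w(t)\le1$. The conditional density of $y_\tau$ at $a\in[0,1]$ is therefore at least $e^{-a}/2$. Since $\phi_v\ge(y_\tau)_+$,
$$g_v(w)\ge\frac{1-1/e}{2}\int_0^1ae^{-a}\,da=\frac{(1-1/e)(1-2/e)}{2}>\frac1{12}.\qquad∎$$

### A.5. Proof of Proposition 3.3

A feasible solution of the linear program remains feasible after row $v$ changes, once $z_v$ is set to one. Hence $\Delta(B)$ has sensitivity at most one, and so does the maximum in (4), which we call the penalty. Each unnormalized probability, and their sum, changes by a factor of at most $e^{\epsilon/10}$. This proves privacy.

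Next we show that $\Delta(B)=0$ whenever $B\ge f^*$. Starting from the empty set, repeatedly add a node with marginal gain greater than $B/k$. This stops before $k$ additions, since $k$ of them would cover more than $f^*$ samples. At most $B$ samples are then covered. Taking $\pi$ to be the indicator of the uncovered samples and $z=0$ gives a feasible solution.

In particular $\Delta(2^J)=0$, and the least grid value with $\Delta(B)\le d$ has penalty zero. The chosen value therefore has penalty less than $d$, except with probability $(J+1)e^{-\epsilon d/10}=\beta$. On this event $\Delta(B)<2d$, and either $B=1$ or $\Delta(B/2)>0$. In both cases $B\le2f^*$.

Finally, take an optimal $(\pi,z)$ for the chosen $B$, and set $R=\{t:\pi_t<2/3\}$ and $D=\{v:z_v>1/3\}$. Then $|R|\le3B$ and $|D|\le6d$. For $v\notin D$, each $t\in A_v\setminus R$ has $\pi_t-z_v\ge1/3$, so $|A_v\setminus R|\le3B/k$. ∎

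### A.6. Proof of Theorem 3.4

We first analyze Algorithm 3 with exact probes. Let $C_0=3\cdot10^6$, and suppose that $\lambda\in(0,1]$ and $K$ satisfy
$$d\le k,\qquad K\ge\max\{3d,\ C_0\lambda k/\beta^2\},\qquad\ell\ge24K\max\{1,\lambda/q\}. \tag{7}$$
Since $d\ge10\ln(1/\beta)>29$, we have $K\ge50$ and $e^{-K}\le\beta$.

**Privacy.** Consider the transcript consisting of $B$, all probes, and the two values of $\widehat W$. Given any prefix of the transcript, a node's current weight is determined by its own row. Two inputs that differ only in row $v$ therefore produce the same weights outside $v$.

The tokens are independent of the data given $B$. In round $s$, the exponents for the two inputs differ by $|w_v\phi_v(y)-w_v'\phi_v'(y)|\le q_s$. Each probe thus has density ratio at most $e^{2q_s}$, and one screening run costs at most $\sum_s2q_sr_s\le\epsilon/5$.

Given the probes, $W$ changes by at most $q$, so releasing $\widehat W$ costs at most $q\le\epsilon/5$. Together with Proposition 3.3, the transcript is $\epsilon$-differentially private. Given the transcript, the law of $S\setminus\{v\}$ does not depend on row $v$. Hence the mechanism is jointly $\epsilon$-private.

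**Budget.** In each run, the conditional mean of $|S_i|$ is at most $\ell W/(8\widehat W)$. We have $W\le\widehat W+|\xi|$ and $\widehat W\ge1$, so $\mathbb E[W/\widehat W]\le2$. Thus $\mathbb E|S|\le\ell/2$.

Except with probability $2e^{-K}$, both runs have $|\xi|\le K$, and hence $\widehat W\ge W$. Then $|S_1|+|S_2|$ is conditionally a sum of independent indicators with mean at most $\ell/4$. By the Chernoff bound, it exceeds $\ell$ with probability at most $(e/4)^\ell\le e^{-K}$. So $\Pr[|S|>\ell]\le3e^{-K}$.

**Utility guarantee.** We show that
$$\mathbb Ef(S)\ge(1-8\beta)\lambda f^*. \tag{8}$$
We may assume $f^*\ge1$. In either run, the final rounding covers sample $t$ with probability at least $1-e^{-\mu w(t)}$.

First suppose that a run has $W\le K$ and $|\xi|\le K$. Then $\widehat W\le3K$, so $\mu\ge\lambda/q$ by (7). Each member of $U_0$ is selected with probability at least $\lambda$. Each sample with load greater than one is covered with probability at least $1-e^{-\lambda/q}\ge\lambda(1-e^{-1/q})\ge(1-\beta)\lambda$, by concavity and (1). Therefore
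$$\mathbb E[f(S_i)\mid w,\xi]\ge(1-\beta)\lambda|Y|\qquad\text{if }W\le K\text{ and }|\xi|\le K. \tag{9}$$

Now condition on a value of $B$ for which the conclusion of Proposition 3.3 holds, and fix $R$ and $D$ as in (5). In each case below we examine one run and one set $O$, both determined by $B$ and $\mathbf x$. We assume that this run satisfies (2), (3) and $|\xi|\le K$. Including the choice of $B$, these assumptions hold with probability at least $1-4\beta$.

*Case 1: $f^*\le7000B/\beta$.* Use the first run and $O=O^*$. By (3),
$$|Y|\ge(1-\beta)f^*-\beta B\ge(1-3\beta)f^*.$$
If $W\le K$, then (9) gives expected coverage at least $(1-4\beta)\lambda f^*$.

If $W>K$, put $L=\sum_t\min\{1,w(t)\}$. Applying (2) to the set of samples with load greater than one gives $W\le2+192L/\theta_1$. Since $W\ge50$, this implies $L\ge\theta_1W/200$. Also $\widehat W\le3W$, so $\mu W\ge\ell/24\ge K$. The expected coverage is then at least
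$$(1-1/e)\min\{1,\mu\}L\ \ge\ \frac{\theta_1\min\{W,\mu W\}}{400}\ \ge\ \frac{\beta BK}{400k}\ \ge\ \frac{\beta^2Kf^*}{2.8\cdot10^6\,k}\ \ge\ \lambda f^*.$$

*Case 2: $f^*>7000B/\beta$.* Use the second run and $O=O^*\cap D$. Apply (2) with the set $R$ from (5). Since all weights are at most $q$ and $d\le k$,
$$W\le2+192\Bigl(\frac{3B}{\theta_2}+6qd+\frac{3BW}{k\theta_2}\Bigr)\le2+\frac d2+1152qd+\frac W2 .$$
By (1), $W\le4+2d\le K$.

The nodes of $O^*\setminus D$ cover at most $|R|+k\cdot3B/k\le6B$ samples, so $f(O)\ge f^*-6B$. Moreover $\theta_2|O|\le6912B$. Hence (3) gives
$$|Y|\ge(1-\beta)f^*-7000B\ge(1-2\beta)f^*.$$
By (9), the expected coverage is at least $(1-3\beta)\lambda f^*$.

In all cases the conditional expected coverage is at least $(1-4\beta)\lambda f^*$. Multiplying by the probability $1-4\beta$ proves (8).

**Choice of parameters.** For (a), take $\beta=1/20$, so that $q$ is a fixed multiple of $\epsilon$. Set
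$$\lambda=c_1\min\{1,\sqrt{\epsilon\ell/k}\},\qquad K=400C_0\lambda k.$$
Since $\lambda k\le c_1\ell$ and $\lambda^2k\le c_1^2\epsilon\ell$, the last condition in (7) holds for a sufficiently small universal $c_1$. Also $K\ge400C_0c_1\sqrt\epsilon\,k$ and $d=O(\epsilon^{-1}\ln\ln(16m))$. The hypothesis on $k$ therefore gives $d\le k$ and $K\ge3d$.

For (b), take $\beta=\alpha/10$, $\lambda=1$ and $K=C_0k/\beta^2$. The hypotheses give $d\le k$ and $\ell\ge24K/q$, so (7) holds.

**Run time.** The scale selection solves $J+1$ linear programs of polynomial size. There are $N_p=2\sum_{s=1}^{\bar s}r_s$ probes. The dimension of each is Poisson with mean at most $mk/\beta$, and the function $\sum_vw_v\phi_v$ is convex and $n$-Lipschitz.

We use Theorem 2.1 of Mangoubi and Vishnoi (2022), specialized to a cube. Given a convex $\Lambda$-Lipschitz function $F$ on $[-1,1]^h$ and $\eta>0$, their algorithm samples from a density that is pointwise within a factor $e^{\pm\eta}$ of the density proportional to $e^{-F}$. Its expected number of arithmetic operations and evaluations of $F$ is polynomial in $h$, $\Lambda$ and $\log(1/\eta)$.

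Run Algorithm 3 with $\epsilon/2$ in place of $\epsilon$, and use this sampler with $\eta=\epsilon\beta/(4N_p)$. Compared with exact probes, the probability of every event changes by a factor within $e^{\pm\epsilon\beta/4}$. The privacy loss is then at most $\epsilon/2+\epsilon\beta/2\le\epsilon$, and
$$\mathbb E|S|\le\ell,\qquad\Pr[|S|>\ell]\le4e^{-K},\qquad\mathbb Ef(S)\ge(1-9\beta)\lambda f^*.$$
With the parameters above, these bounds give both parts of the theorem. ∎

### A.7. Proof of Theorem 3.5

Define
$$X=\max_{T\subseteq V}\Bigl(\frac{I_{\mathbf x}(T)-I_G(T)}{n}-\sqrt{\frac{|T|\ln n}{m}}\Bigr)\ge0 .$$
For $u\ge0$, Hoeffding's inequality and a union bound give
$$\Pr[X>u]\le\sum_{T\ne\emptyset}n^{-2|T|}e^{-2mu^2}\le(e^{1/n}-1)\,e^{-2mu^2}\le e^{-2mu^2}.$$
Hence $\mathbb EX\le\sqrt{\pi/(8m)}\le\sqrt{\ln n/m}$. By Jensen's inequality, $\mathbb E\sqrt{|S|}\le\sqrt\ell$. It follows that
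$$\mathbb EI_G(S)\ge\mathbb EI_{\mathbf x}(S)-2n\sqrt{\ell\ln n/m}.$$
Since $\mathbb EI_{\mathbf x}(S)\ge\rho\,\mathbb E\max_{|T|\le k}I_{\mathbf x}(T)\ge\rho\,\mathrm{OPT}$, the first claim follows.

Under the hypotheses of the second claim, the additive term is at most $(4/\sqrt{C'})\sqrt{\epsilon\ell/k}\,\mathrm{OPT}$. For large $C'$, Theorem 3.4(a) therefore gives a ratio of at least $(c/2)\sqrt{\epsilon\ell/k}$. The assumed range of $m$ also forces $n\ge6k\epsilon^{-5/2}$, so Theorem 2.3 bounds the ratio of every jointly $\epsilon$-private mechanism with budget $\ell$ by $10\sqrt{\epsilon\ell/k}$. ∎
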